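# The Memory Cost of Certified Top-$k$ Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified sparse-attention method keeps an index in fast memory, reads a few entries of the key–value cache, and bounds the softmax mass of the entries it skipped. We ask how large the index must be for $n$ arbitrary keys in the unit ball of $\mathbb R^d$ and all queries of norm at most $B$. The answer depends on whether one read may guide the next.

If $t$ entries are chosen from the index and the query alone, then for $B\ge\ln n$ and in high dimension the optimal index has
$$\Big(\log_2\Big(1+\frac{B-\ln n}{\ln t}\Big)+o(1)\Big)\,nd\quad\text{bits}.$$
For $B=C\ln n$ with $C>1$, this is at least a constant number of bits for every coordinate of every key.

Adaptive reads remove this cost. For every constant $C$, a search with $2L$ rounds needs only $O(nd\log L/L)$ bits, for $L$ up to a power of $n$. In particular, an index of $n^{1-\delta}$ bits, **less than one bit per token**, certifies Top-$k$ truncation and the attention output in time $n^{1-\delta}$, where $\delta=\Omega(1/C^2)$. The cache is never modified or reordered. The query procedure is deterministic, and one index serves all queries.

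## 1 Introduction

Top-$k$ attention keeps the $k$ highest-scoring keys and renormalizes their weights. Tzachristas et al. [1] showed that the resulting total-variation (TV) error equals the discarded softmax mass. They also gave two algorithms, $\Delta_k$-Search and MC-Search, that stop once this mass is certified to be small. Both take as given an index that bounds the scores of unread keys.

The size of that index decides whether anything is saved. A full copy of the keys gives perfect bounds, but scanning it costs as much as scoring every key. A few cell centers are cheap, but their bounds may exclude nothing. This leaves three questions:

- How many index bits are needed to certify every query with $t$ reads?
- Do small cell indexes suffice at least for Gaussian scores?
- Can the index size and the query time both be polynomially smaller than $n$, for arbitrary keys?

### 1.1 Contributions

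1. **Sublinear memory and sublinear time together.** For $B=C\ln n$, our algorithm *Chain-Search* certifies every query to accuracy $n^{-\delta}$ with an index of $n^{1-\delta}$ bits and query time $n^{1-\delta}$. More generally, $2L$ rounds of reads need $O(\log L/L)$ bits per key coordinate (Theorem 6.1). The result extends to autoregressive decoding (Corollary 6.4).

2. **The exact rate for one round.** In high dimension, a certifier that chooses its $t$ reads in advance needs
$$R^\star=\log_2\Big(1+\frac{B-\ln n}{\ln t}\Big)$$
bits per key coordinate, and this rate is achievable (Theorem 4.1). Below it, some query has almost all its mass on a few keys, none of which is read.

3. **A lower bound for typical inputs.** For random keys and a random query, score bounds from an index of rate $R$ exclude at most a fraction $R/\log_2C+o(1)$ of the keys (Proposition 5.1). With $o(n)$ fixed-precision cells, both algorithms of [1] therefore score almost every key.

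### 1.2 Applications to LLM-based systems

Our model describes decoding from an offloaded cache, where the index stays on the accelerator and each read crosses a slow link. Luo et al. [2] report that certifying with block summaries requires computing most of the attention, and that 4-bit copies of all keys work much better. Our lower bounds give an asymptotic explanation: such designs need memory proportional to $nd$. Chain-Search shows that this memory can be traded for rounds of communication.

### 1.3 Scope and Structure

We treat a single head, and all results are asymptotic. Section 2 reviews earlier work and Section 3 defines the model. Section 4 proves the one-round rate, Section 5 treats Gaussian scores, and Section 6 presents Chain-Search. Section 7 concludes. Three auxiliary lemmas are proved in the appendix.

## 2 Related Work

**Certificates from Score Bounds.** Cell bounds [1], page bounds [3] and low-precision shadow keys [2] all bound an unread key using the index alone. These works establish that the bounds are sound. We determine how much memory such designs need.

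**Retrieval and Sampling.** Reading the heavy keys and sampling the rest is an established technique [4, 5], and Lemma 3.2 is a version of it that holds for all queries at once. Zharkov et al. [6] determine how many keys must be retrieved from a black-box search index, without charging for that index's size. Alman and Song [7] prove conditional hardness for scores of size $\Theta(\log n)$. Their constant depends on the exponent being excluded, which is consistent with our $\delta$ shrinking as $C$ grows.

**Compression.** Attention coresets have size of order $e^B$, up to lower-order factors [8]. They thus give no worst-case savings once $B>\ln n$, which is our regime. The closest precedents for our lower bounds are the rates for similarity queries without false negatives of Ingber, Courtade and Weissman [9], and the inner-product filters of Pagh and Sivertsen [10]. Both encode vectors separately and use a fixed threshold. Proposition 5.1 adapts the volume argument of [9] to joint encodings. In Theorem 4.1 the threshold is set by the other keys through the softmax normalizer, and this changes both the rate and the optimal code. Lemma 4.2 follows the removal of dense clusters in data-dependent hashing [11].

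**Function Inversion.** Inverting a function through stored chains is due to Hellman [12] and Fiat and Naor [13], and we use Oechslin's variant [14]. Aronov et al. [15] use inversion to search implicitly represented sets. McCauley [16] introduced the idea of replacing locality-sensitive hash tables by inversion tables, and Dinur et al. [17] improved the trade-off. Chain-Search builds on that idea. The near-neighbor bounds stated in [16, 17] use at least linear space and hold with some probability per query.

**Position of This Work.** To our knowledge, Theorem 6.1 is the first guarantee for arbitrary keys with $B=C\ln n$, $C>1$, in which both the index and the number of reads are polynomially sublinear. Theorem 4.1 shows that no search whose reading order is fixed by the index and the query can achieve this.

## 3 Preliminaries and Notation

### 3.1 Scores and Truncation

A *cache* consists of pairs $(k_i,v_i)$, $i\in[n]$, of vectors in the unit ball of $\mathbb R^d$. A query satisfies $\|q\|\le B$; the factor $1/\sqrt d$ and the scale of the keys are absorbed into $q$. Write
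$$s_i=q\cdot k_i,\quad Z(I)=\sum_{i\in I}e^{s_i},\quad Z=Z([n]),\quad p_i=\frac{e^{s_i}}Z,\quad \mathrm{Attn}(q)=\sum_ip_iv_i .$$
Let $\widehat P_I$ be the distribution $P=(p_i)$ conditioned on $I$. As in [1], $\mathrm{TV}(P,\widehat P_I)=1-Z(I)/Z$. Let $\tau_j$ be this error when $I$ is the true Top-$j$ set.

Throughout, $n\to\infty$, $\ln n\le d\le n^{o(1)}$ and $B\le n^{o(1)}$. Real arithmetic has unit cost, indexes are finite bit strings, and all maps are measurable.

### 3.2 Certificates and Certifiers

For $k\ge1$, a nonempty set $S\subseteq[n]$ is **$(k,\alpha)$-complete** for $q$ if every set of at most $k$ keys outside $S$ has probability at most $\alpha$. A **$(k,\varepsilon)$-certificate** is a triple $(S,\overline Z,\hat o)$ such that
$$S\text{ is }(k,\varepsilon)\text{-complete},\qquad Z\le\overline Z\le(1+\varepsilon)Z,\qquad \|\hat o-\mathrm{Attn}(q)\|\le\varepsilon .$$

A **certifier** consists of an encoder, which maps each cache to an index $M$, and a deterministic query procedure. Given $M$ and $q$, the procedure reads cache entries and returns a certificate, having read every entry of $S$. It must succeed for every cache and every query. A **round** is a batch of reads chosen from $M$, $q$ and the results of earlier rounds.

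**Proposition 3.1 (Certified truncation).** Given a $(k,\varepsilon)$-certificate and $1\le j\le k$, let $I$ be the $\min(j,|S|)$ highest-scoring keys of $S$. Then the computable number $\hat\tau=1-Z(I)/\overline Z$ satisfies
$$\mathrm{TV}(P,\widehat P_I)\le\hat\tau\le\tau_j+2\varepsilon .$$

*Proof.* The first inequality follows from $\overline Z\ge Z$. The true Top-$j$ keys outside $S$ have probability at most $\varepsilon$, so $Z(I)/Z\ge1-\tau_j-\varepsilon$. Finally, $Z(I)/\overline Z\ge Z(I)/Z-\varepsilon$. ∎

It suffices to construct complete sets. Let $\mathcal G$ be the set of points of $n^{-2}\mathbb Z^d$ of norm at most $B$. Let $\tilde q\in\mathcal G$ be $q$ with each coordinate rounded toward zero.

**Lemma 3.2 (Tail sample).** Fix a cache, and let $\max(2\alpha,n^{-1/2})\le\varepsilon<1$. Suppose each $\tilde q\in\mathcal G$ is assigned a $(k,\alpha)$-complete set $S(\tilde q)$. Store $m=\lceil c_0\alpha nd^2\varepsilon^{-2}\ln n\rceil$ independent uniform cache entries, with $O(d\log n)$ bits each, where $c_0$ is an absolute constant. With probability at least $1-n^{-3}$, for every $q$ the sample and the entries in $S(\tilde q)$ yield a $(k,\varepsilon)$-certificate in time $(m+|S(\tilde q)|)\,n^{o(1)}$.

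*Proof.* See Appendix A.1.

### 3.3 Geometric Facts

Facts (F1)–(F3) are standard [18], and (F4) is due to Rogers [19]. Here $c>0$ is an absolute constant.

- **(F1)** If $w$ is uniform on the unit sphere or ball of $\mathbb R^D$ and $\|z\|\le1$, then $\mathbb E e^{x\,z\cdot w}\le e^{x^2/(2D)}$.
- **(F2, Lévy)** On that sphere, the points farther than $\eta$ from a set of measure at least $1/2$ have measure at most $2e^{-cD\eta^2}$. So do the points where a 1-Lipschitz function differs from its mean by more than $\eta$.
- **(F3, Urysohn)** If $X\subset\mathbb R^D$ is compact and convex, and $\omega=\mathbb E_z\max_{x\in X}z\cdot x$ for a uniform unit vector $z$, then $\mathrm{vol}(X)\le\omega^D\,\mathrm{vol}(\text{unit ball})$.
- **(F4)** For $0<\lambda<1$, the unit ball of $\mathbb R^d$ is covered by $O(d^{5/2})\lambda^{-d}$ balls of radius $\lambda$.

## 4 The Exact Rate of One-Round Certification

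### 4.1 The Rate Formula

In this section $t$ is the number of reads, and we assume
$$B\ge\ln n,\qquad t\le n/d,\qquad \ln d=o(\ln t),\qquad (B/\ln t)^4\ln n=o(d).\tag{4.1}$$
For $B=C\ln n$ and $t=n^\gamma$, with constants $C\ge1$ and $0<\gamma<1$, this only requires $d/\ln n\to\infty$. Put
$$\Lambda=\ln t,\qquad A=B-\ln n+\Lambda,\qquad \lambda^\star=\Lambda/A,\qquad R^\star=\log_2(1/\lambda^\star).$$

**Theorem 4.1 (One-round rate).** Assume (4.1) and fix $\kappa,\varepsilon\in(0,1)$.

**(a)** There is a one-round $(t^\kappa,\varepsilon)$-certifier with $t$ reads and an index of $(R^\star+o(1))nd$ bits.

**(b)** Fix $\zeta\in(0,1)$. Take any index of at most $(R^\star-\zeta)nd$ bits and any rule $S(M,q)$ selecting at most $t$ keys. For some cache and query, $O_\zeta((B/\ln t)^2)$ keys carry probability $1-o(1)$, and none of them is selected.

Since $(B/\ln t)^2=t^{o(1)}$, part (b) shows that the rate in (a) is optimal.

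**Interpretation.** Both algorithms of [1] visit cells in an order determined by the index and the query, and only their stopping time is adaptive. Part (b) therefore applies to their first $t$ reads. For comparison with (a), quantizing every key with error $\lambda$ and selecting by quantized score gives $p_i\le e^{2\lambda B}/t$ for unselected keys. That argument needs $\log_2(2B/\ln t)$ bits per coordinate. At $B=2\ln n$ and $t=\sqrt n$ this is $3$, whereas $R^\star=\log_23$.

Both proofs use a small constant $\theta\in(0,1)$ and the scale $\eta=\theta\Lambda/B$. By (4.1),
$$\eta B=\theta\Lambda,\qquad\eta\le\theta\lambda^\star,\qquad\eta^{-4}\ln n=o(d).\tag{4.2}$$

### 4.2 A Shrinking Quantizer

Call $w_1,\dots,w_n$ **spread** if, for every unit vector $u$, at most $d^2$ indices have $|u\cdot w_i|>\eta$. Directions shared by many vectors can be removed at negligible cost.

**Lemma 4.2 (Spreading).** Let $\|a_i\|\le2$, and let $E_1,\dots,E_n$ be given subspaces. A further $o(nd)$ bits determine subspaces $F_i\supseteq E_i$, with $\dim F_i\le\dim E_i+O(\eta^{-4})$, such that the components of the $a_i$ orthogonal to the $F_i$ are spread.

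*Proof.* See Appendix A.2.

The next quantizer has the usual rate and error. It also shrinks almost all scores by the same factor, whatever the query.

**Proposition 4.3.** Let $\|x_i\|\le1$ and $0<\lambda<1$. A string of $(\log_2(1/\lambda)+o(1))nd$ bits determines $y_1,\dots,y_n$ such that:

1. $\|x_i-y_i\|\le\lambda+2\eta$ for every $i$;
2. for every unit $u$, all but $2d^2$ indices satisfy $|u\cdot y_i-(1-\lambda)\,u\cdot x_i|\le3\eta$.

*Proof.* Apply Lemma 4.2 to the $x_i$ with $E_i=\{0\}$. This gives $x_i=c_i+w_i$, where $c_i\in F_i$, $w_i\perp F_i$, and the $w_i$ are spread.

Round $\|w_i\|$ up to a positive multiple $\rho_i$ of $\eta$. By (F4), cover the ball of radius $\rho_i$ by balls of radius $\lambda\rho_i$. Store $\rho_i$ and the number of a covering ball containing $w_i$, using $d\log_2(1/\lambda)+O(\log n)$ bits. If $\hat w_i$ is that ball's center, the error $e_i=w_i-\hat w_i$ has norm at most $\lambda\|w_i\|+\eta$.

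Apply Lemma 4.2 to the $e_i$, starting from the $F_i$. This gives $e_i=c_i'+w_i'$, where $c_i'\in F_i'\supseteq F_i$, $w_i'\perp F_i'$, and the $w_i'$ are spread. Define
$$y_i^\ast=\hat w_i+(1-\lambda)c_i+c_i' .$$
The vector $(1-\lambda)c_i+c_i'$ has norm at most 3 and lies in the known subspace $F_i'$. Storing it to accuracy $\eta$ takes $O(\eta^{-4}\log n)=o(d)$ bits, and determines $y_i$ with $\|y_i-y_i^\ast\|\le\eta$.

We have $x_i-y_i^\ast=\lambda c_i+w_i'$, and the two terms are orthogonal. Hence
$$\|x_i-y_i^\ast\|^2\le\lambda^2\|c_i\|^2+(\lambda\|w_i\|+\eta)^2\le(\lambda+\eta)^2,$$
which proves 1. Also $y_i^\ast-(1-\lambda)x_i=\lambda w_i-w_i'$, and both families are spread, which proves 2. ∎

### 4.3 Proof of the Upper Bound

**Centering.** Let $n_0=\lceil n/d\rceil$. Let $\mu$ be the point of least norm in the convex hull of the means of all sets of $n_0$ keys, and put $x_i=k_i-\mu$.

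By optimality, each such mean $\nu$ satisfies $\mu\cdot\nu\ge\|\mu\|^2$. So fewer than $n_0$ keys have $\mu\cdot k_i<\|\mu\|^2$; call these *exceptional*. Every other key has $\|x_i\|^2\le1-\|\mu\|^2\le1$.

Translation leaves the $p_i$ unchanged, so we prove completeness with $s_i=q\cdot x_i$ and the corresponding $Z$. For every $q$, some set of $n_0$ keys has mean score at least 0. Jensen's inequality gives
$$Z\ge n/d.\tag{4.3}$$

**The index.** Fix $\zeta\in(0,1)$, and put $\lambda=(1-\zeta)\lambda^\star$ and $\theta=\zeta(1-\kappa)/12$. Apply Proposition 4.3 with the exceptional vectors replaced by zero. For each exceptional key, store separately a vector $y_i$ within $\eta$ of $(1-\lambda)x_i$. This adds $O(n\log n)=o(nd)$ bits. For a query $q$, let $S$ be the $t$ indices with the largest $q\cdot y_i$.

**Completeness.** Call $i$ *regular* if $|q\cdot y_i-(1-\lambda)s_i|\le3\theta\Lambda$. At most $2d^2$ keys are irregular, and none of them is exceptional. Thus $S$ contains at least $t/2$ regular keys, and one of them, $j$, has $p_j\le2/t$. Every $i\notin S$ satisfies
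$$q\cdot y_i\le q\cdot y_j\le(1-\lambda)(\ln Z-\Lambda+\ln2)+3\theta\Lambda .$$
If $i$ is regular, then $1-\lambda\ge\zeta$ gives $\ln p_i\le-\Lambda+\ln 2+6\theta\Lambda/\zeta$. That is, $p_i\le2t^{-(1+\kappa)/2}$.

If $i$ is irregular, property 1 gives $s_i\le q\cdot y_i+\lambda B+2\theta\Lambda$. Using (4.3),
$$\begin{aligned}\ln p_i&\le\lambda(B-\ln Z+\Lambda)-\Lambda+5\theta\Lambda+\ln2\\&\le\lambda A-\Lambda+5\theta\Lambda+\ln(2d)\;\le\;-\zeta\Lambda/2+\ln(2d).\end{aligned}$$
So $S$ is $(t^\kappa,\alpha)$-complete with
$$\alpha=2t^{-(1-\kappa)/2}+4d^3t^{-\zeta/2}=t^{-\Omega(1)}.$$

Apply this rule to $\tilde q$, and fix a sample for which Lemma 3.2 succeeds. Since $d=t^{o(1)}$, the sample takes $o(n)$ bits. The rate is $R^\star-\log_2(1-\zeta)+o(1)$. Letting $\zeta\to0$ sufficiently slowly proves (a). ∎

### 4.4 Proof of the Lower Bound

Choose $\theta$ with $\log_2(1+5\theta)=\zeta/2$, and put $h=\lceil32/\eta^2\rceil$. We may assume $R^\star\ge\zeta$. A *failure* is a cache and a query for which at most $h$ keys, all unselected, carry probability at least $1-2dt^{-\theta}=1-o(1)$. Suppose there is no failure.

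**Step 1: the hard caches.** Split $[n]$ into at most $2n/(td)$ groups of size at most $td$, and let $g(i)$ be the group of $i$. Put $d_0=\lceil6\eta^{-2}\ln n\rceil$ and $D=d-d_0$. Choose unit vectors $u_g\in\mathbb R^{d_0}$ with pairwise inner products at most $\eta$; normalized random sign vectors work, by Hoeffding's inequality.

Draw $w_1,\dots,w_n$ independently and uniformly from the unit ball of $\mathbb R^D$, and set all values to zero. With $a^2=\ln(n/t)/B$, define for unit $z\in\mathbb R^D$
$$k_i=\big(a\,u_{g(i)},\sqrt{1-a^2}\,w_i\big),\qquad q(g,z)=B\big(a\,u_g,\sqrt{1-a^2}\,z\big).$$
The scores of $q(g,z)$ are
$$s_i=\ln(n/t)\;u_g\cdot u_{g(i)}+A\;z\cdot w_i .\tag{4.4}$$

Call the cache *good* if, for every unit $z$, fewer than $h$ indices have $z\cdot w_i>\eta$. In a cache that is not good, some $h$ of the $w_i$ have a sum of norm above $h\eta$. That sum has inner product above $h\eta/2$ with a point of a fixed $\frac12$-net of the sphere, of size at most $5^D$. By (F1) and (4.2), this has probability at most $n^h5^De^{-Dh\eta^2/8}=o(1)$.

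**Step 2: moving a query away from the selector.** Fix an index $M$. Call $j$ *popular* if for some $g$,
$$\Pr_z\big[j\in S(M,q(g,z))\big]>1/(2h).$$
Each $g$ contributes at most $2ht$ popular keys, so the set $\mathcal P$ of popular keys has size at most $4hn/d$.

Fix also the vectors $(w_j)_{j\in\mathcal P}$. Let $\Omega_g$ be the set of unit vectors $z$ such that:

- (i) $z\cdot w_j\le\eta$ for every $j\in\mathcal P$;
- (ii) for every $J\subseteq[n]\setminus\mathcal P$ with $|J|\le h$, some unit $z'$ with $\|z'-z\|\le\eta$ has $S(M,q(g,z'))\cap J=\varnothing$.

For each such $J$, the selector avoids $J$ on a set of directions of measure at least $1/2$. By (F1), (F2) and $h\ln n=o(D\eta^2)$, the complement of $\Omega_g$ has measure at most
$$ne^{-D\eta^2/2}+2(n+1)^he^{-cD\eta^2}\le1/n\le\eta .$$

**Step 3: the index confines every key.** Put $\lambda=(1+4\theta)\lambda^\star$. We claim that every good cache with this index and these popular vectors satisfies
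$$z\cdot w_i\le\lambda\qquad\text{for all }i\text{ and all }z\in\Omega_{g(i)}.\tag{4.5}$$

Suppose $i$ and $z$ violate (4.5), and write $g=g(i)$. The set $J=\{j:z\cdot w_j>\eta\}$ has fewer than $h$ elements, and it avoids $\mathcal P$ by (i). Take $z'$ from (ii) and consider the query $q(g,z')$, for which no key of $J$ is selected.

Every $j\notin J$ has $z'\cdot w_j\le2\eta$. By (4.4), its score is at most $\ln(n/t)+2\theta\Lambda$ if it lies in group $g$, and at most $2\theta\Lambda$ otherwise. Hence
$$Z([n]\setminus J)\le2nd\,t^{2\theta}.$$
On the other hand, $s_i\ge\ln(n/t)+A(\lambda-\eta)\ge\ln n+3\theta\Lambda$, so $Z\ge nt^{3\theta}$. This is a failure, which proves (4.5).

**Step 4: counting.** By (4.5), $w_i$ lies in $X_{g(i)}$, where
$$X_g=\{w:\|w\|\le1,\ z\cdot w\le\lambda\text{ for all }z\in\Omega_g\}.$$
The support function of this convex set has mean at most $\lambda+\eta\le(1+5\theta)\lambda^\star=2^{-(R^\star-\zeta/2)}$. The sets $X_g$ depend only on $M$ and the popular vectors. Apply (F3) to each unpopular vector, integrate over the popular ones, and sum over $M$:
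$$\Pr[\text{good}]\le2^{(R^\star-\zeta)nd+1}\cdot2^{-(R^\star-\zeta/2)\,Dn(1-4h/d)} .$$
Here $D(1-4h/d)\ge d-d_0-4h$. Since $R^\star\le\log_2(1/\eta)$, (4.2) gives $R^\star(d_0+4h)=o(d)$. The right side is therefore at most $2^{-(\zeta/2-o(1))nd}$, which contradicts Step 1. ∎

**Remark 4.4.** The bound is the price of covering *every* query. For one fixed query, $O(\eta^{-2}\ln n)=o(d)$ random hyperplane bits per key estimate all scores to within $\theta\Lambda$ with high probability.

## 5 Probabilistic Analysis under a Gaussian Score Model

Theorem 4.1(b) uses an adversarial query. Methods that stop by bounding unread scores pay a similar price on typical queries.

Let the keys be independent and uniform in the unit ball, and let $q=Bz$ for an independent uniform unit vector $z$. The scores are then i.i.d. and asymptotically Gaussian with standard deviation $\sigma=B/\sqrt d$, as in the model of [1]. Call $U_i(M,q)$ a *valid bound* if it is at least $q\cdot k_i$ for every cache with index $M$.

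**Proposition 5.1.** Fix $C>1$ and $R>0$, and let $B=C\ln n$ and $d/\ln n\to\infty$. For any index of at most $Rnd$ bits and any valid bounds, with probability $1-o(1)$,
$$\#\{i:U_i(M,q)\le\ln Z\}\le\Big(\frac R{\log_2C}+o(1)\Big)n .$$

*Proof.* Let $X_i$ be the closed convex hull of the values of $k_i$ consistent with $M$. Its support function $H_i$ is 1-Lipschitz and has some mean $\omega_i\le1$ on the sphere. Validity gives $U_i\ge BH_i(z)$.

By (F3), the index $M$ has probability at most $\prod_i\omega_i^d$. Except with probability $2^{1-n}$, the realized index has probability at least $2^{-Rnd-n}$. In that case
$$\sum_i\log_2(1/\omega_i)\le(R+1/d)\,n .$$
Fix a small $\theta>0$. All but $(R+1/d)n/\log_2\frac1{1/C+2\theta}$ keys have $\omega_i>1/C+2\theta$. Since $z$ is independent of $M$, (F2) shows that with probability $1-o(1)$ all of these keys have $U_i\ge(1+C\theta)\ln n$.

By (F1), $\max_is_i\le2B\sqrt{\ln n/d}=o(\ln n)$ with probability at least $1-1/n$. Thus $\ln Z\le(1+o(1))\ln n$. Let $\theta\to0$. ∎

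**Implications.** For $\varepsilon\le1/2$, both stopping rules of [1] leave a key unscored only if its cell bound is at most $\ln Z$. An index of $o(n)$ cells at fixed precision has $o(nd)$ bits, including the assignment of keys to cells. With such an index, both algorithms score $(1-o(1))n$ keys in this model.

## 6 Certifying Selection with a Sublinear Index

**Theorem 6.1 (Rounds reduce memory).** Fix $C\ge1$ and $\kappa\in(0,1)$, and let $B=C\ln n$. There is $\delta=\Omega((1-\kappa)^2/C^2)$ with the following property. For every integer $2\le L\le n^{2\delta}$, there is an $(n^\kappa,n^{-\delta})$-certifier with

- an index of $O_{C,\kappa}(nd\log L/L)$ bits,
- at most $2L$ rounds, and
- query time, and hence number of reads, at most $n^{1-\delta}$.

For $L=\lfloor n^{2\delta}\rfloor$, the index has at most $n^{1-\delta}$ bits. A randomized algorithm running in time $n^{1+o(1)}$ builds an index that, with probability $1-O(n^{-3})$, is valid for all queries.

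**Intuition.** Sorting the keys by a locality-sensitive label puts the heavy keys into a few bins, but the contents of the bins are too large to store. However, the bin of a key can be computed by reading that key. We can therefore form chains: read a key, compute its bin, hash the bin to a new position, and repeat. Storing only the two ends of each chain is enough to list any bin completely. The certificate for an unread key then rests on the contents of other keys, which is why the lower bounds above do not apply.

Set
$$\xi=\frac{1-\kappa}4,\qquad\Delta=\frac\xi C,\qquad\beta=\frac{\Delta^2}{128},\qquad\delta=\frac\beta6,\qquad T=\lceil n^{1-\beta}\rceil .$$

### 6.1 Labels That Serve Every Query

Round the coordinates of $\tilde q/B$ toward zero to multiples of $\Delta/(2\sqrt d)$. The result is a *coarse query* $u$ in the unit ball with $\|u-\tilde q/B\|\le\Delta/2$. By comparing volumes, there are at most $(11/\Delta)^d$ coarse queries.

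Call key $i$ **prominent** for $u$ if at most $n^{1-\xi}$ keys $j$ satisfy $u\cdot k_j>u\cdot k_i-\Delta$. For the query $\tilde q$, each such $j$ has $s_j>s_i-2B\Delta$, and so $p_j>n^{-2\xi}p_i$. If $p_i\ge n^{-\kappa-\xi}$, there are at most $n^{\kappa+3\xi}=n^{1-\xi}$ such $j$, so $i$ is prominent. Therefore
$$\text{a set containing all keys prominent for }u\text{ is }(n^\kappa,n^{-\xi})\text{-complete for }\tilde q.\tag{6.1}$$

We use hyperplane hashing [20] with the lifting of [21]. Map a key $k_i$ to $(k_i,\sqrt{1-\|k_i\|^2},0)$ and a coarse query $u$ to $(u,0,\sqrt{1-\|u\|^2})$. These are unit vectors with inner product $u\cdot k_i$.

A *labeling* consists of $\ell=\lfloor\frac12\log_2n\rfloor$ independent uniform unit vectors in $\mathbb R^{d+2}$, each stored to accuracy $1/n$. The *label* of a vector is the list of signs of its inner products with them. The *search order* for $u$ sorts the keys by Hamming distance from the label of $u$, breaking ties by label and then by position.

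**Lemma 6.2.** For some $r=O_{C,\kappa}(d/\ln n)$, a family of $r$ independent labelings has the following property with probability at least $1-n^{-3}$. For every coarse query, every prominent key is among the first $T$ keys in the search order of some labeling.

*Proof.* Fix $u$ and a prominent key $i$. A given bit of the label of key $j$ differs from that of $u$ with probability
$$\pi_j=\arccos(u\cdot k_j)/\pi+O(\sqrt d/n),$$
where the error comes from rounding. Call $j$ *far* if $u\cdot k_j\le u\cdot k_i-\Delta$. Since $|\arccos'|\ge1$, far keys have $\pi_j\ge\pi_i+\Delta/4$.

Consider the Hamming radius $(\pi_i+\Delta/8)\ell$. By Hoeffding's inequality, key $i$ falls outside it with probability at most $e^{-\ell\Delta^2/32}\le n^{-2\beta}$. Each far key falls inside it with at most the same probability. By Markov's inequality, more than $T/2$ far keys fall inside with probability at most $2n^{-\beta}$. At most $n^{1-\xi}\le T/2$ keys are not far.

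One labeling therefore fails with probability at most $3n^{-\beta}\le n^{-\beta/2}$. Choose the least $r$ with $\frac12\beta r\ln n\ge d\ln(11/\Delta)+4\ln n$, and take a union bound over $u$ and $i$. ∎

### 6.2 Listing a Bin without Storing It

The next lemma is a form of the chain method [12–14] that lists whole fibers and counts rounds.

**Lemma 6.3.** Let $f:[n]\to[n]$ have fibers of size at most $b$, and let $2\le L\le n/(8b)$. There is a table of $O((n/L+bL)\log L\log n)$ bits from which any fiber $f^{-1}(y)$ can be listed exactly. This takes $O(bL^2\log L)$ evaluations of $f$ and table operations, in at most $2L-1$ rounds. Given the values of $f$, such a table can be found in time $n^{1+o(1)}$ with probability at least $1-n^{-4}$.

*Proof.* See Appendix A.3.

For each labeling, sort the keys by the pair (label, position). Cut the sorted list into bins of $b=\lceil n^{1/4}\rceil$ consecutive keys, the last possibly smaller. Let $f(i)$ be the bin containing key $i$. If the first pair of each bin is stored, then $f(i)$ can be computed with one read of $k_i$ and a binary search, in time $n^{o(1)}$.

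### 6.3 Chain-Search

**Algorithm 1 (Chain-Search).**

*Index.* For each of the $r$ labelings, store its vectors, the number of keys with each label, the first pair of each bin, and the table of Lemma 6.3. Also store the sample of Lemma 3.2, with $\alpha=n^{-\xi}$ and $\varepsilon=n^{-\delta}$.

*Query.*

1. Round $q$ to $\tilde q$, and then to the coarse query $u$.
2. For each labeling, sort the $2^\ell$ labels by distance from the label of $u$. Use the stored counts to find the bins that meet the first $T$ keys of the search order.
3. List all these bins in parallel, using Lemma 6.3.
4. Let $S$ be their union. Read $S$ and return the certificate of Lemma 3.2.

*Proof of Theorem 6.1.*

**Correctness.** Suppose Lemma 6.2 and the table constructions succeed. Then $S$ contains every prominent key, so it is $(n^\kappa,n^{-\xi})$-complete for $\tilde q$ by (6.1). It is determined by $\tilde q$ and does not depend on the sample, so Lemma 3.2 applies. The total failure probability is $O(n^{-3})$. In particular, every cache has a valid index, which defines the encoder. Labeling, sorting, sampling and building the tables take time $n^{1+o(1)}$.

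**Memory.** The terms $n/L$ in Lemma 6.3 contribute
$$O\big(r\,(n/L)\log L\log n\big)=O_{C,\kappa}(nd\log L/L)\quad\text{bits}.$$
The sample has $n^{1-\xi+2\delta+o(1)}$ bits, and everything else has at most $n^{3/4+o(1)}$ bits. Both are $O(n/L)$, because $\xi>4\delta$ and $L\le n^{2\delta}$.

**Complexity.** In one labeling, the first $T$ keys of the search order occupy at most $2^\ell\le\sqrt n$ intervals of the sorted list. These meet at most $T/b+2\sqrt n$ bins. Steps 2 and 3 thus take time
$$(T+2b\sqrt n)\,L^2\,n^{o(1)}\le n^{1-\beta+4\delta+o(1)}=n^{1-2\delta+o(1)} .$$
Step 4 obeys the same bound. Step 3 uses at most $2L-1$ rounds, and Step 4 uses one. ∎

**Corollary 6.4 (Decoding).** Fix $C$ and $\kappa$, and let $n$ tokens arrive one at a time into an append-only cache. For some $\delta'=\Omega((1-\kappa)^2/C^2)$, queries of norm at most $C\ln n$ can be given $(n^{\kappa/2},n^{-\delta'})$-certificates over the current prefix, using working memory $n^{1-\delta'}$ and time $n^{1-\delta'}$ per token. With probability $1-O(1/n)$ all certificates are valid, even if later tokens depend on earlier outputs.

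*Proof.* Use chunks of $N=\lceil\sqrt n\rceil$ tokens, so that $B\le2C\ln N$. When a chunk fills, build its index with fresh randomness, using Theorem 6.1 with constant $2C$ and the largest allowed $L$. This takes time and space $N^{1+o(1)}$. Some index is invalid with probability $O(N^{-2})$.

Answer a query on every full chunk, and read the unfinished chunk entirely. Take the union of the sets $S$, the sum of the bounds $\overline Z$, and the average of the outputs weighted by those bounds. Completeness and the bounds on $Z$ are preserved. Each weight is within a factor $1+\varepsilon$ of the true one, so the output error is at most $2\varepsilon$, where $\varepsilon=N^{-\delta}$. Time and memory are $O(n^{1-\delta/2})$. Take $\delta'=\delta/3$. ∎

### 6.4 Comparative Discussion

For $B=C\ln n$ with fixed $C>1$, $d/\ln n\to\infty$ and $n^{1-\delta}$ reads, the two theorems give:

| Rounds of reads | Index size in bits |
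|---|---|
| $1$ | $\big(\log_2(1+\frac{C-1}{1-\delta})+o(1)\big)nd$, necessary and sufficient |
| $2L$ | $O(nd\log L/L)$ suffices |
| $2\lfloor n^{2\delta}\rfloor$ | $n^{1-\delta}$ suffices |

A constant number of rounds already beats the one-round optimum by any desired constant factor.

The link with inversion also runs in the other direction. Fix unit vectors $x_1,\dots,x_n$ with pairwise inner products $o(1)$, and let $k_i=x_{\varphi(i)}$ for a permutation $\varphi$. The query $Bx_y$ puts probability $1-o(1)$ on position $\varphi^{-1}(y)$, so any certifier must read it. Inverting all permutations of $[n]$ requires the product of advice bits and probes to be at least $n^{1-o(1)}$ [22]. The memory and time exponents therefore cannot both be below $1/2$.

## 7 Conclusion and Outlook

Once $B$ exceeds $\ln n$ by a constant factor, an index that chooses the reads by itself must grow in proportion to the keys, at the exact rate $R^\star$. For $B=O(\log n)$, a search that lets earlier reads guide later ones needs polynomially less than one bit per token and still runs in sublinear time.

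The exact rate for two rounds remains open, as do the best exponents with unlimited rounds. Strong lower bounds may be difficult, since the analogous bounds for function inversion would imply new circuit lower bounds [23].

## Broader Impact and Limitations

**Practical impact.** The rate $R^\star$ gives a benchmark for low-precision attention indexes. Chain-Search is a feasibility result: its exponent $\delta$ is very small, its reads are scattered, and each round adds latency. We report no experiments.

**Limitations.** Theorem 4.1 assumes (4.1) and does not cover $d=\Theta(\log n)$. We make no running-time claim for its encoder or decoder. Theorem 6.1 assumes $B=O(\log n)$. A valid index always exists and then never errs, but the fast construction fails with probability $O(n^{-3})$, and we give no efficient test for that event.

## Appendix A: Deferred Proofs

### A.1 Tail Sample (Lemma 3.2)

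Let $j_1,\dots,j_m$ be the sampled positions, and put $\bar v_i=(1,v_i)$ and $S=S(\tilde q)$. We estimate $Y=\sum_ie^{s_i}\bar v_i=Z\cdot(1,\mathrm{Attn}(q))$ by
$$\widehat Y=\sum_{i\in S}e^{s_i}\bar v_i+\frac nm\sum_{a:\,j_a\notin S}e^{s_{j_a}}\bar v_{j_a}.$$

First let $q\in\mathcal G$. The estimate is unbiased. For uniform $j$, each coordinate of $np_j\bar v_j\mathbf 1[j\notin S]$ has absolute value at most $n\alpha$ and second moment at most $n\sum_{i\notin S}p_i^2\le n\alpha$. Put $\varepsilon'=\varepsilon/(20\sqrt{d+1})$. By Bernstein's inequality, a coordinate of $(\widehat Y-Y)/Z$ exceeds $\varepsilon'$ in absolute value with probability at most $2\exp(-m\varepsilon'^2/(4n\alpha))$. We have $|\mathcal G|\le n^{3d}$. For large $c_0$, a union bound gives $\|\widehat Y-Y\|\le\varepsilon Z/20$ on all of $\mathcal G$, with probability at least $1-n^{-3}$.

Store the sampled positions, and the sampled vectors rounded to multiples of $n^{-2}$. This rounding and the passage from $\tilde q$ to $q$ change each score and value by $O(1/n)$. The total weight in $\widehat Y$ is at most $2Z$. Hence $\|\widehat Y-Y\|\le\varepsilon Z/10$ for every $q$.

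Write $\widehat Y=(\widehat Z,\widehat W)$, and return $\overline Z=(1+\varepsilon/5)\widehat Z$ and $\hat o=\widehat W/\widehat Z$. Then $Z\le\overline Z\le(1+\varepsilon)Z$, and
$$\|\hat o-\mathrm{Attn}(q)\|\le\frac{\|\widehat W-Z\,\mathrm{Attn}(q)\|+|\widehat Z-Z|}{\widehat Z}\le\varepsilon .$$
The probabilities for $q$ and $\tilde q$ differ by a factor of at most $2$, so $S$ is $(k,\varepsilon)$-complete for $q$. ∎

### A.2 Spreading (Lemma 4.2)

Start with $F_i=E_i$, and let $w_i$ always denote the component of $a_i$ orthogonal to $F_i$. Repeat the following step while some $j$ has at least $d$ indices $i$ with $|w_i\cdot w_j|>\eta^2/2$. Round $w_j$ to a vector $x$ within distance $\eta^2/8$, choose exactly $d$ of those indices, and add $x$ to their subspaces. Recording $x$ and the indices takes $O(d\log n)$ bits.

Each chosen index has $|x\cdot w_i|>\eta^2/4$, and $\|x\|\le3$. Subtracting a multiple of $x$ from $w_i$ already lowers $\|w_i\|^2$ by $\eta^4/144$, and the new projection does at least as well. So each index is chosen at most $576\eta^{-4}$ times. There are at most $576n/(\eta^4d)$ steps, and by (4.2) they take $O(n\eta^{-4}\log n)=o(nd)$ bits in total.

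At termination, suppose $N$ indices have $|u\cdot w_i|>\eta$ for a unit vector $u$. Summing over them with suitable signs gives
$$N^2\eta^2\le\Big\|\sum\pm w_i\Big\|^2\le N\,(4d+N\eta^2/2).$$
Hence $N\le8d/\eta^2\le d^2$. ∎

### A.3 Listing Fibers (Lemma 6.3)

Take a prime $N\in[n,2n]$ and regard $[n]$ as a subset of $\mathbb F_N$. Extend $f$ by the identity on the remaining points.

**One family of chains.** Draw independent uniform affine maps $\phi_1,\dots,\phi_L$ on $\mathbb F_N$. Each has pairwise independent uniform values. For $a=1,\dots,m$, where $m=\lfloor N/(4bL)\rfloor$, define the chain
$$x_{a,1}=\phi_1(a),\qquad x_{a,j+1}=\phi_{j+1}(f(x_{a,j})),$$
whose *end* is $f(x_{a,L})$. Chains $a$ and $a'$ *merge* if $f(x_{a,j})=f(x_{a',j})$ for some $j$. This happens exactly when their ends agree. For every chain that merges with no other, store its end and $a$, sorted by end.

**Coverage.** Fix a point $x$. The points of chain $a$ are independent and uniform, so it visits $x$ with probability at least $L/(2N)$.

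Condition on all of chain $a$. As long as chain $a'$ has not merged with it, the next point of $a'$ is uniform. This follows from pairwise independence, since the later points of $a$ are independent of the maps used so far. Chain $a'$ therefore merges with $a$ or visits $x$ with probability at most $L(b+1)/N$. The sum over $a'\ne a$ is at most $1/2$.

The events "chain $a$ visits $x$, and no other chain visits $x$ or merges with $a$" are disjoint. So $x$ lies on a stored chain with probability at least $mL/(4N)\ge1/(32b)$.

**The table.** Take $\lceil32b\ln L\rceil$ independent families. Each point is left uncovered with probability at most $1/L$. With probability at least $1/2$, at most $2n/L$ points of $[n]$ are uncovered. Redraw up to $O(\log n)$ times until this happens; each attempt takes time $n^{1+o(1)}$. Store the sorted pairs $(f(x),x)$ for the uncovered points. Together with the maps and the chain ends, this takes $O((n/L+bL)\log L\log n)$ bits.

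**Listing $f^{-1}(y)$.** For each family and each $j\in[L]$, treat $y$ as the value $f(x_{a,j})$ and continue the recurrence to an end. This takes at most $L-1$ rounds. If that end is stored, replay its unique chain in $L$ further rounds and report the points with $f(x)=y$. Also report the matching uncovered points.

Every preimage is either uncovered or lies on a stored chain, so the list is exact. There are $O(bL\log L)$ walks, each with at most $2L$ evaluations, and they run in parallel. ∎
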